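# The Aggregation Depth of Range Consistent Rewritings

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a database that violates its primary keys, an aggregation query is answered by its least and greatest values over all repairs. For many queries, these bounds can be computed by a rewriting that nests aggregations inside aggregations. We ask how much nesting is necessary. We consider self-join-free conjunctive queries with an acyclic attack graph and without numerical variables in keys or joins. For COUNT and for SUM over non-negative numbers, we show that the least nesting depth of a rewriting of the lower bound is exactly the length $d$ of a longest chain of strong attacks. This holds even if the rewriting may use arbitrary aggregate operators, and quantifiers, arithmetic, MIN and MAX are free of charge. Over the natural numbers, we also determine what is lost with less nesting: for $1\le j<d$, depth $j$ suffices to compute a number $w$ such that the lower bound lies between $w$ and $w^{d/j}$, and this exponent is optimal. Both results carry over to upper bounds under an additional acyclicity condition, with $d$ read off a companion query.

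## 1 Introduction

In *consistent query answering* (CQA) [4], an inconsistent database is regarded as a representation of its *repairs*. Under primary keys, the facts of a relation that share a key value form a *block*, and a repair keeps one fact of every block. We study numerical queries

$$g() := \mathtt{AGG}(r)\leftarrow q,$$

where $q$ is a self-join-free conjunction of atoms, and $r$ is a numerical variable of $q$ or a number. Numbers are non-negative rationals, and COUNT is written $\mathtt{SUM}(1)$. Under the *range semantics* [5], the answer to $g()$ consists of its least value (glb) and its greatest value (lub) over all repairs. Both are set to $\bot$ if $q$ is false in some repair.

Amezian El Khalfioui and Wijsen [2] showed that, for monotone and associative operators, the glb can be expressed in the aggregate logic $\mathsf{AGGR[FOL]}$ exactly when the attack graph of $q$ is acyclic. Their rewriting opens a new aggregation for every atom. The older rewritings of Fuxman [9] cover fewer queries, but sum only once. This raises the question addressed here: *how many nested aggregations does a given query need?*

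| *Orders* | $\underline{\text{Order}}$ | Kit |
|---|---|---|
| | $o_1$ | $k_1$ |
| | $o_1$ | $k_2$ |
| | $o_2$ | $k_2$ |

| *Kits* | $\underline{\text{Kit}}$ | $\underline{\text{Part}}$ | Weight |
|---|---|---|---|
| | $k_1$ | bolt | 2 |
| | $k_1$ | nut | 1 |
| | $k_1$ | nut | 3 |
| | $k_2$ | bolt | 4 |

*Figure 1. An inconsistent database instance. Primary keys are underlined.*

For example, the total weight of all orders in Fig. 1 is given by

$$\mathtt{SUM}(r)\leftarrow \mathit{Orders}(\underline{x},y),\ \mathit{Kits}(\underline{y,z},r).$$

Its glb is $\sum_x\min_y\sum_z\min_r r=3+4=7$. This expression nests two sums, and it is not obvious that both are needed. A single aggregation can range over tuples of any length. It can therefore compute any fixed number of moments of the data, which can then be combined by arbitrary arithmetic. Nevertheless, we will see that no rewriting with one level of aggregation is correct, or even correct up to a constant factor.

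We measure nesting as follows. An aggregate operator is *saturating* if it ignores multiplicities above some fixed threshold, as MIN, MAX and COUNT-DISTINCT do. The *depth* of a formula is the largest number of non-saturating aggregations that are nested in it. Quantifiers, numerical predicates and saturating aggregations cost nothing.

The answer involves *strong attacks*. In Boolean CQA, their role is to distinguish intractable attack cycles from tractable ones [14]. We show that they also govern the acyclic case. Roughly, the *height* $\mathsf{ht}(q)$ is the number of atoms on a longest path of strong attacks. It is computable in polynomial time. A *companion* of $q$ is a query that separates the joins of $q$ from a non-redundant cover of its functional dependencies. Both notions are defined in Section 4.

Call $g()$ *plain* if every numerical variable occurs in only one atom, outside its key, and either $r$ is a variable or the head is $\mathtt{SUM}(1)$.

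**Theorem 1.1 (Depth Theorem).** *Let $g():=\mathtt{AGG}(r)\leftarrow q$ be plain and self-join-free, with an acyclic attack graph. Let its operator be monotone, associative and non-saturating.*

1. *The least depth of a formula that computes the glb is $\mathsf{ht}(q)$.*
2. *If $q$ has a companion $p$ with an acyclic attack graph, then the least depth of a formula that computes the lub is $\mathsf{ht}(p)$.*

For the remaining monotone and associative operators, which are saturating, our rewritings have depth $0$. The second result gives the accuracy that is attainable below the required depth.

**Theorem 1.2 (Trade-off Theorem).** *In the setting of Theorem 1.1, let $\mathtt{AGG}=\mathtt{SUM}$. Let $b$ be the glb and $d=\mathsf{ht}(q)$, or let $b$ be the lub and $d=\mathsf{ht}(p)$ for a companion $p$ with an acyclic attack graph. Consider the instances on which $b\neq\bot$ and all numbers are natural. Let $1\le j<d$.*

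1. *Some formula of depth at most $j$ computes a number $w$ such that $w\le b\le w^{d/j}$ on all these instances.*
2. *If $c\geq 1$ and $0<e<d/j$, then no formula of depth at most $j$ computes a number $w$ such that $w/c\le b\le c\,w^{e}$ on all these instances.*

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 introduces height and companions. The rewritings are constructed in Section 5, and shown to be optimal in Section 6. Section 7 lists open questions. The longer proofs are in the appendices.

## 2 Related Work

Repairs and the range semantics are due to Arenas, Bertossi and Chomicki [4, 5]. Fuxman [9] gave rewritings that consist of first-order queries followed by simple aggregation steps. The self-join-free counting queries for which this particular scheme yields both bounds form the class $\mathsf{Cparsimony}$ [1]. That characterization, which already uses strong attacks, is the closest predecessor of our question. It concerns one fixed shape of rewriting, and does not give lower bounds on depth. Indeed, [1, Example 4.2] lies outside $\mathsf{Cparsimony}$ but has depth $1$.

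The existence of a rewriting in $\mathsf{AGGR[FOL]}$ was settled for the glb of monotone and associative operators in [2]. It was settled for the lub of SUM in [3], by means of *kernels* and *$\kappa$-acyclicity*. Our companions are inspired by those kernels. We work with the explicit definition in Section 4, and neither use nor claim that our hypothesis coincides with $\kappa$-acyclicity. Kolaitis et al. [13] obtained rewritings over naturally ordered positive semirings, and proved NP-hardness of approximation in the presence of strong cycles. Our inapproximability result is unconditional and concerns acyclic attack graphs. The factorization argument in Appendix A adapts the Consistent Extension Lemma of [2].

Aggregate logic was studied by Hella et al. [12]. Their locality theorem applies to formulas of every depth, so it does not separate depths. Benedikt and Keisler [6] separated counting elements from counting terms. The evaluation of nested counting terms is studied in [10], and aggregation depth is used as an induction parameter in [7]. A depth hierarchy for a temporal counting logic on words appears in [16].

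Our lower bound draws on three classical devices: alternating trees [8, 15], bijective games [11], and the vanishing of high-order differences of a polynomial. We combine them to handle arbitrary quantification between aggregations and aggregation over tuples of arbitrary length.

## 3 Preliminaries

**Queries and repairs.** We follow the notation of [2]. Every relation name has a primary key, and may have numerical columns. In an atom, numerical columns contain numbers or numerical variables. For an atom $F$, we write $\mathsf{vars}(F)$ for its variables, $\mathsf{Key}(F)$ for those in its key, and $\mathsf{notKey}(F):=\mathsf{vars}(F)\setminus\mathsf{Key}(F)$. A query body $q$ is a set of atoms with distinct relation names.

An *embedding* of $q$ in an instance is a valuation over $\mathsf{vars}(q)$ that maps all atoms to facts of that instance. The query $\mathtt{AGG}(r)\leftarrow q$ applies its operator to the multiset of the values $\mu(r)$, where $\mu$ ranges over the embeddings.

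**Aggregate operators.** An operator $\mathcal F$ maps finite multisets over $\mathbb Q_{\ge0}$ to $\mathbb Q_{\ge0}$. Its value on $\emptyset$ will play no role. It is

- *monotone* if its value on a non-empty multiset does not decrease when elements are increased or added;
- *associative* if $\mathcal F(X\uplus Y)=\mathcal F(\{\!\{\mathcal F(X)\}\!\}\uplus Y)$ for all $X\ne\emptyset$ and all $Y$; and
- *saturating* if, for some $N\geq1$, its value never changes when all multiplicities above $N$ are lowered to $N$.

We write $i\#t$ for the multiset of $i$ copies of $t$.

**Aggregate logic.** The logic $\mathsf{AGGR[FOL]}$ extends first-order logic with formulas $v=\mathsf{Aggr}_{\mathcal F}\,\vec y\,[s,\varphi]$, where $\mathcal F$ is any operator and $s$ is a number or a numerical variable. Such a formula says that $v$ is the result of applying $\mathcal F$ to the multiset of values of $s$, taken over all $\vec y$ that satisfy $\varphi$. We require that there are always finitely many such $\vec y$.

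Numerical variables range over $\mathbb Q_{\ge0}$. Other variables additionally range over the constants of the instance and the formula. Every relation on $\mathbb Q_{\ge0}$ is available as a built-in predicate. Non-numerical constants can only be compared for equality.

The *depth* of a formula is the maximal number of non-saturating aggregations on a branch of its syntax tree. A formula $\varphi(v)$ *computes* a number if this number is its only solution, and computes $\bot$ if it has no solution.

**Attacks.** Let $\mathcal K(q)$ consist of the dependencies $\mathsf{Key}(F)\to\mathsf{vars}(F)$ for $F\in q$. We write $\mathsf{cl}(Z)$ for the closure of $Z$ under $\mathcal K(q)$, and $F^+$ for the closure of $\mathsf{Key}(F)$ under $\mathcal K(q\setminus\{F\})$. Two variables are *adjacent* if they occur in a common atom. Paths and connectedness of sets of variables refer to this adjacency.

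An atom $F$ *attacks* a variable $x$ if some path from $\mathsf{notKey}(F)$ to $x$ avoids $F^+$. It attacks an atom $G\neq F$, written $F\rightsquigarrow G$, if it attacks a variable of $G$. These attacks form the *attack graph*. The attack $F\rightsquigarrow G$ is *strong* if $\mathsf{Key}(G)\not\subseteq\mathsf{cl}(\mathsf{Key}(F))$, and *weak* otherwise.

We use two results of Koutris and Wijsen [14]. If the attack graph of $q$ is acyclic, then it is transitive, and some first-order sentence expresses that $q$ has an embedding in every repair. The following facts are variants of lemmas in [2, 14].

**Lemma 3.1.** *Let $G\in q$ and $Z\subseteq\mathsf{vars}(q)$.*

- (a) *If $G\rightsquigarrow H$, then $G$ attacks all variables of $H$ outside $G^+$, and at least one of them is in $\mathsf{Key}(H)$.*
- (b) *If $\mathsf{Key}(G)\not\subseteq\mathsf{cl}(Z)$ and $G$ attacks a variable of $\mathsf{cl}(Z)$, then $G$ attacks a variable of $Z$.*
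- (c) *$G$ attacks every variable of $\mathsf{cl}(\mathsf{Key}(G))\setminus G^+$.*

*Proof.* (a) The variables of $H$ are pairwise adjacent, and $\mathsf{Key}(H)\subseteq G^+$ would imply $\mathsf{vars}(H)\subseteq G^+$.

(b) Generate $\mathsf{cl}(Z)$ from $Z$ by applying one atom at a time. The atom $G$ is never applied. By (a), no other atom can introduce the first attacked variable.

(c) Use induction along the generation of $\mathsf{cl}(\mathsf{Key}(G))$. Let $x\notin G^+$ be introduced by $H$. If $H=G$, then $x$ is attacked. Otherwise $\mathsf{Key}(H)$ contains a variable outside $G^+$, which is attacked by induction and is adjacent to $x$. ∎

## 4 Strong Chains and Companions

**Definition 4.1.** Let $q$ have an acyclic attack graph. A *strong chain* of length $d\geq1$ is a sequence $(F_1,\dots,F_d)$ of atoms such that $\mathsf{Key}(F_1)\not\subseteq\mathsf{cl}(\emptyset)$ and each $F_i\rightsquigarrow F_{i+1}$ is a strong attack. The *level* of an atom is the greatest length of a strong chain that ends in it, or $0$ if there is none. The *height* $\mathsf{ht}(q)$ is the greatest level of an atom. ◁

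An atom has level $0$ exactly when its key is included in $\mathsf{cl}(\emptyset)$.

**Lemma 4.2.** *Let $q$ have an acyclic attack graph, and let $G\in q$.*

- (a) *Let $Z=\emptyset$, or let $Z=\mathsf{Key}(F)$ for some $F\rightsquigarrow G$. If $\mathsf{Key}(G)\not\subseteq\mathsf{cl}(Z)$, then $G$ attacks no variable of $\mathsf{cl}(Z)$.*
- (b) *Levels do not decrease along attacks, and they increase along strong attacks.*

*Proof.* Part (a) follows from Lemma 3.1(b) and acyclicity.

For (b), let $G\rightsquigarrow H$, and consider a strong chain that ends in $G$. Let $Z$ be the key of the predecessor of $G$, or $\emptyset$ if there is none. The atom $G$ attacks a variable of $\mathsf{Key}(H)$, which lies outside $\mathsf{cl}(Z)$ by (a). By transitivity, replacing $G$ with $H$ gives a strong chain again. If $G\rightsquigarrow H$ is strong, then $H$ can be appended to any such chain, and $(H)$ is itself a strong chain. ∎

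**Definition 4.3.** Let $\Sigma$ be a set of dependencies $Z\to z$ such that

- $\Sigma$ is equivalent to $\mathcal K(q)$, but no proper subset of $\Sigma$ is; and
- the variables of each dependency occur together in some atom of $q$.

The corresponding *companion* of $q$ contains a copy of every atom of $q$ in which all positions belong to the key, and an atom $N_\sigma(\underline{Z},z)$ for every $\sigma=(Z\to z)$ in $\Sigma$. All relation names are fresh. If $Z$ is empty, a constant serves as the key. ◁

A companion has the same variables, adjacency and closure operator as $q$. Moreover, it is *irredundant*, by which we mean that every atom attacks all of its non-key variables.

**Example 4.4.** The path $R_1(\underline{x_0},x_1),\dots,R_n(\underline{x_{n-1}},x_n)$ has only weak attacks, so its height is $1$. The query of Section 1 has height $2$, and so does the running example of [2, Section 6.1]. In

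$$q_d:=R_1(\underline{x_1},y_1),\ R_2(\underline{y_1,x_2},y_2),\ \dots,\ R_d(\underline{y_{d-1},x_d},y_d),$$

every atom strongly attacks all later atoms, and $\mathsf{ht}(q_d)=d$. By Theorem 1.1, the depth hierarchy of $\mathsf{AGGR[FOL]}$ is therefore strict.

Now add to $q_d$ a twin of every atom, with a fresh relation name. All attacks disappear, so the height drops to $1$. The companion given by the dependencies $\mathsf{Key}(R_i)\to y_i$ has an acyclic attack graph and height $d$. Thus the glb of a COUNT-query can need depth $1$ while its lub needs depth $d$. ◁

## 5 Rewritings with One Aggregation per Level

In this section, $\mathcal F$ is monotone and associative. Plainness is not needed. We treat both bounds together: $p$ is a query with an acyclic attack graph, and either $\mathrm{opt}=\min$, or $\mathrm{opt}=\max$ and $p$ is irredundant.

### 5.1 Simultaneous Optimization

Order non-empty multisets by their $\mathcal F$-value, identify those with the same value, and put $\emptyset$ below all others. We denote this linear order by $\preceq$. By monotonicity and associativity, $X\preceq Y$ implies $X\uplus Z\preceq Y\uplus Z$.

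Fix a topological sort $(F_1,\dots,F_n)$ of the attack graph of $p$, and an instance $\mathbf{db}$. Valuations take their values in the active domain of $\mathbf{db}$. Let $U_i$ be the set of variables of $F_1,\dots,F_i$.

A *stage* is a pair $(i,X)$ such that $U_i\subseteq X\subseteq\mathsf{vars}(p)$ and none of $F_{i+1},\dots,F_n$ attacks a variable of $X$. For example, every $(i,U_i)$ is a stage.

For a valuation $\theta$ over $X$ and a repair $\mathbf s$, consider the extensions $\mu$ of $\theta$ to $\mathsf{vars}(p)$ that map $F_1,\dots,F_i$ into $\mathbf{db}$ and the other atoms into $\mathbf s$. Let $B_i(\mathbf s,\theta)$ be the multiset of their values $\mu(r)$, and put

$$m_i(\theta):=\mathop{\mathrm{opt}}_{\mathbf s}\,B_i(\mathbf s,\theta).$$

We want to compute $m_0(\varnothing)$, where $\varnothing$ is the empty valuation. The following lemma is proved in Appendix A.

**Lemma 5.1.** *Let $(i,X)$ be a stage, and let $\Theta$ be a set of valuations over $X$ that satisfies $\mathcal K(\{F_1,\dots,F_i\})$. Then there is a single repair $\mathbf s$ such that $B_i(\mathbf s,\theta)=m_i(\theta)$ for all $\theta\in\Theta$.*

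We use two rules for a valuation $\theta$ at a stage $(i,X)$.

**Split.** If $(i,X')$ is a stage with $X\subseteq X'$, then
$$m_i(\theta)=\biguplus_{\theta'}m_i(\theta'),$$
where $\theta'$ ranges over the extensions of $\theta$ to $X'$. This follows by applying Lemma 5.1 to these extensions, which all agree on $U_i$.

**Choose.** Let $\mathsf{Key}(F_{i+1})\subseteq X$. Then $\theta$ determines a possibly empty block $\beta(\theta)$ in the relation of $F_{i+1}$, and $(i+1,X\cup\mathsf{vars}(F_{i+1}))$ is a stage. For $A\in\beta(\theta)$, let $m(\theta,A)$ be the optimum of $B_i(\mathbf s,\theta)$ over the repairs that contain $A$. If $\theta$ has an extension $\theta_A$ to $X\cup\mathsf{vars}(F_{i+1})$ that maps $F_{i+1}$ to $A$, then $m(\theta,A)=m_{i+1}(\theta_A)$. Otherwise $m(\theta,A)=\emptyset$. By definition,
$$m_i(\theta)=\mathop{\mathrm{opt}}_{A\in\beta(\theta)}m(\theta,A),$$
which is read as $\emptyset$ if the block is empty.

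### 5.2 Exact Rewritings

**Lemma 5.2.** *A formula of depth at most $\mathsf{ht}(p)$ computes $\mathcal F(m_0(\varnothing))$ if $m_0(\varnothing)\neq\emptyset$, and computes $\bot$ otherwise.*

*Proof.* By Lemma 4.2(b), we can choose the topological sort so that levels are non-decreasing. We pass from stage $(0,\emptyset)$ to stage $(n,\mathsf{vars}(p))$ one level at a time.

Suppose that we are at $(i,U_i)$, and that the atoms of level $\ell$ come next. If $\ell=0$, put $X_0:=\emptyset$. If $\ell\ge1$, call an atom of level $\ell$ a *source* if no atom of level $\ell$ attacks it. Let $X_\ell$ be the union of $U_i$ and the keys of all sources. Then $(i,X_\ell)$ is a stage, and we move to it by Split. We call this a *summing step*.

The key of every atom of level $\ell$ is included in $\mathsf{cl}(X_\ell)$. This is clear for level $0$ and for sources. Any other atom of level $\ell$ is attacked by a source, by transitivity, and this attack is weak by Lemma 4.2(b).

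We now process the atoms of level $\ell$ in order. At stage $(e,X)$, where $X=X_\ell\cup U_e$, we apply Split to move to $(e,X\cup\mathsf{Key}(F_{e+1}))$, and then apply Choose. We claim that in this Split, at most one extension $\theta'$ has $m_e(\theta')\ne\emptyset$.

- *Case $\mathrm{opt}=\min$.* Fix any repair $\mathbf s$. Two such extensions extend further to valuations that are counted in $B_e(\mathbf s,\theta)$. These valuations agree on $X\supseteq U_e$, and map $F_{e+1},\dots,F_n$ into $\mathbf s$. Together they satisfy $\mathcal K(p)$, so they agree on $\mathsf{cl}(X)\supseteq\mathsf{Key}(F_{e+1})$.
- *Case $\mathrm{opt}=\max$.* Suppose $x\in\mathsf{Key}(F_{e+1})\setminus X$. Since $x\in\mathsf{cl}(X)$, it is a non-key variable of some atom $G$. By irredundancy, $G\rightsquigarrow F_{e+1}$. Then $x\in U_e\subseteq X$, a contradiction. So $\theta$ is its own only extension.

It remains to translate the steps into formulas, starting from the last stage. For every stage, we define a formula $\alpha(\vec x,v)$ which says that the multiset of the valuation $\vec x$ is non-empty and has $\mathcal F$-value $v$. At the last stage, this is $F_1\wedge\dots\wedge F_n\wedge v=\mathcal F(\{\!\{r\}\!\})$. It has depth $0$, since $Y\mapsto\mathcal F(\{\!\{\max Y\}\!\})$ is saturating.

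Given the formula $\alpha'$ of the next stage, put

$$\alpha(\vec x,v):=\gamma(\vec x)\wedge v=\mathsf{Aggr}_{\mathcal G}(\vec y,u)\,[u,\alpha'(\vec x,\vec y,u)].\tag{1}$$

For a summing step, $\mathcal G=\mathcal F$, which is correct by associativity. For any other Split, $\mathcal G=\max$, which is correct by the claim. For Choose, $\mathcal G=\mathrm{opt}$.

The guard $\gamma$ says that some extension has a non-empty multiset. For Choose with $\mathrm{opt}=\min$, it also says that every fact of the block yields such an extension. By induction, non-emptiness is first-order definable at every stage, and so are the guards. There are $\mathsf{ht}(p)$ summing steps, which gives the bound on the depth. ∎

**Theorem 5.3.** *Let $q$ have an acyclic attack graph, and let $\mathcal F$ be monotone and associative. Then the glb is computed by a formula of depth at most $\mathsf{ht}(q)$. If $p$ is a companion of $q$ with an acyclic attack graph, then the lub is computed by a formula of depth at most $\mathsf{ht}(p)$.*

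*Proof.* For the glb, apply Lemma 5.2 with $p=q$ and $\mathrm{opt}=\min$.

For the lub, the case $\bot$ is recognized by a first-order sentence. Let $\mathbf{db}^p$ contain copies of the relations of $\mathbf{db}$ and the facts $\mu(N_\sigma)$, for all $\sigma\in\Sigma$ and all embeddings $\mu$ of $q$ in $\mathbf{db}$. This instance is first-order definable, and the embeddings of $p$ in $\mathbf{db}^p$ are those of $q$ in $\mathbf{db}$.

For either query, a set of embeddings survives together in some repair if and only if it satisfies $\mathcal K(q)$, which is equivalent to $\mathcal K(p)$. By monotonicity, both queries therefore attain the same maximum. Apply Lemma 5.2 to $p$ and $\mathbf{db}^p$ with $\mathrm{opt}=\max$. ∎

### 5.3 Approximate Rewritings

If only $j$ nested sums are available, some sums must be replaced with maxima. We make this decision separately for every valuation.

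*Proof of Theorem 1.2(1).* Consider the steps in the proof of Lemma 5.2. For a valuation with a non-empty multiset, let $v$ be its exact value, and let $h$ be the number of summing steps between its stage and the last stage. We define numbers $w_0,w_1,\dots,w_d$ for this valuation. Primed symbols refer to its extensions with a non-empty multiset at the next stage.

At the last stage, let $w_j:=v$. If (1) uses $\min$ or $\max$, apply the same operator to the numbers $w'_j$. At a summing step, let

$$w_0:=\max w'_0,\qquad w_j:=\max\Big(\sum w'_{j-1},\ \max w'_j\Big)\quad(j\ge1).$$

The guards are unchanged, so $w_j$ is computed in depth at most $j$. An immediate induction shows that $w_j$ is a natural number with $w_j\le v$, that $w_j\ge1$ if $v\ge1$, and that $w_j=v$ if $j\ge h$.

We show by induction that $v^{j/h}\le w_j$ for $1\le j\le h$. Minima and maxima preserve this inequality, and the case $j=h$ is clear. At a summing step with $j<h$, every extension with $v'\ge1$ satisfies

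$$v'=(v')^{\frac{j-1}{h-1}}\,(v')^{\frac{h-j}{h-1}}\ \le\ w'_{j-1}\,(w'_j)^{\frac{h-j}{j}}\ \le\ w'_{j-1}\,w_j^{\frac{h-j}{j}}.$$

Summing over these extensions gives $v\le w_j\cdot w_j^{(h-j)/j}=w_j^{h/j}$. At the first stage, $h=d$ and $v=b$. ∎

## 6 Lower Bounds

We first construct trees that formulas of small depth cannot tell apart. We then encode these trees along an arbitrary strong chain.

### 6.1 Alternating Trees

All trees are finite, rooted and unordered. The *children* of a tree are the subtrees directly below its root. Fix $\mathrm{opt}\in\{\min,\max\}$.

- A *choice tree of rank $0$* is a single node. Its value is $1$.
- A *sum tree of rank $h\geq1$* has one or more children, which are choice trees of rank $h-1$. Its value is the sum of their values.
- A *choice tree of rank $h\ge1$* has one or more children, which are sum trees of rank $h$. Its value is the $\mathrm{opt}$ of their values.

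We write $\mathsf{val}(T)$ for the value of $T$. The *layer* of a node is its distance from the root. In a sum tree of rank $d$, the sum nodes lie in the even layers, and the leaves lie in layer $2d-1$.

Fix $k\geq1$ pebbles. An *assignment* in $T$ is a partial map from the pebbles to the nodes of $T$.

**Definition 6.1.** We define relations $\approx_j$ and $\equiv_j$ between pairs $(T,\alpha)$ and $(T',\alpha')$, where the trees have the same kind and rank, and the assignments have the same domain.

- $\approx_0$ holds if the subtrees formed by the root, the pebbled nodes and their ancestors are isomorphic as rooted trees, by an isomorphism that respects the pebbles.
- $\equiv_j$ is the largest subrelation of $\approx_j$ with the following two properties. It is preserved when a pebble is removed on both sides. If an unused pebble is placed in either tree, then it can be placed in the other tree so that the relation still holds.
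- $\approx_{j+1}$ holds if, after removing any set of pebbles on both sides, the two assignments have equally many extensions in every $\equiv_j$-class. An assignment counts as an extension of itself. ◁

These are equivalence relations, they are preserved by removing pebbles, and

$${\equiv_{j+1}}\ \subseteq\ {\approx_{j+1}}\ \subseteq\ {\equiv_j}.$$

We omit empty assignments. Informally, $\equiv_j$ accounts for formulas of depth $j$, and $\approx_{j+1}$ accounts for a single aggregation over such formulas.

**Lemma 6.2 (Tree Lemma).** *For all $k\geq1$ and $0\le j<d$, there is a constant $c$ with the following property. For every integer $L\ge k$, there are sum trees $T\equiv_jT'$ of rank $d$ with $\mathsf{val}(T)\le cL^j$ and $\mathsf{val}(T')\ge L^d$. Both trees have a child that is a path.*

The proof, given in Appendix B, alternates between two ideas. First, suppose that a cheap and an expensive choice tree are $\approx_j$-equivalent. Below a sum node, we can then trade copies of one for copies of the other without changing the $\equiv_j$-class. Second, one more aggregation may detect this trade, but every count it sees is a polynomial of degree at most $k$ in the number of traded copies. Below a choice node, we can cancel these polynomials by taking children with suitable multiplicities. These multiplicities do not affect the value of a choice node.

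### 6.2 From Trees to Database Instances

Let $g()$ be plain. For the glb, let $p:=q$ and $\mathrm{opt}:=\min$. For the lub, let $p$ be the given companion and $\mathrm{opt}:=\max$. Let $(F_1,\dots,F_d)$ be a strong chain in $p$. Put $C_0:=\mathsf{cl}(\emptyset)$ and $C_i:=\mathsf{cl}(\mathsf{Key}(F_i))$, and define:

- for $1\le i\le d$, $V_{2i-1}$ is the connected component of $\mathsf{vars}(q)\setminus C_{i-1}$ that includes the non-empty set $\mathsf{vars}(F_i)\setminus C_{i-1}$;
- for $1\le i<d$, $V_{2i}$ is the set of variables attacked by $F_i$ in $p$.

For a non-numerical variable $x$, let $\lambda(x)$ be the greatest $e$ with $x\in V_e$, or $0$ if there is none.

Let $T$ be a sum tree of rank $d$, whose nodes we regard as fresh non-numerical constants, and let $t\in\mathbb Q_{\ge0}$. For a leaf $a$, let $\theta_a$ map every numerical variable to $t$, and every other variable $x$ to the node in layer $\lambda(x)$ on the path from the root to $a$. Define

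$$\mathbf{db}(T,t):=\bigcup_{a}\theta_a(q).$$

The next two lemmas are proved in Appendices C and D.

**Lemma 6.3 (Encoding Lemma).** *Let $T$ have a child that is a path, and let $t=1$ if the head is $\mathtt{SUM}(1)$. Then on $\mathbf{db}(T,t)$, the bound under consideration equals $\mathcal F(\mathsf{val}(T)\#t)$.*

**Lemma 6.4.** *For every formula $\varphi(v)$ of depth at most $j$, there is a number $k$ of pebbles such that whenever $T\equiv_jT'$, the formula has the same solutions on $\mathbf{db}(T,t)$ and $\mathbf{db}(T',t)$, for every $t$.*

### 6.3 Proofs of the Main Theorems

*Proof of Theorem 1.1.* The upper bounds are given by Theorem 5.3. For the lower bounds, let $d=\mathsf{ht}(p)\ge1$, and let $\varphi$ have depth at most $d-1$. Take $k$ from Lemma 6.4. For large $L$, Lemma 6.2 gives trees $T\equiv_{d-1}T'$ with $\mathsf{val}(T)<\mathsf{val}(T')=:N$.

There is a number $t$ with $\mathcal F(N\#t)<\mathcal F((N+1)\#t)$. Otherwise, monotonicity would give equality for all $t$, and associativity would make $\mathcal F$ saturating. For SUM, take $t=1$. By associativity, an equality $\mathcal F(i\#t)=\mathcal F((i+1)\#t)$ persists for all larger $i$. Hence $\mathcal F(i\#t)$ is strictly increasing for $1\le i\le N$.

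By Lemma 6.3, the bound differs on $\mathbf{db}(T,t)$ and $\mathbf{db}(T',t)$. By Lemma 6.4, $\varphi$ does not compute it. ∎

*Proof of Theorem 1.2(2).* Suppose that such a formula exists. By Lemmas 6.2–6.4 with $t=1$, there is a constant $c'$ such that for every large $L$, the formula computes the same $w$ on an instance with $b\le c'L^j$ and on an instance with $b\ge L^d$. The first instance gives $w\le cc'L^j$. The second then gives $L^d\le c\,(cc')^eL^{je}$. Since $je<d$, this fails for large $L$. ∎

## 7 Summary and Open Questions

For plain queries and monotone, associative, non-saturating operators, the attack graph and its strong attacks determine exactly how deeply a glb rewriting must nest its aggregations. For COUNT and for SUM over the natural numbers, they also determine the best approximation exponent at every smaller positive depth. The same holds for the lub when, in addition, a companion has an acyclic attack graph.

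Some restriction such as plainness is unavoidable when all operators are allowed. If all columns are numerical, then every fact can be coded by a number, and a saturating operator can decode the entire instance from the set of codes. Every numerical query then has depth $0$. It is open whether our lower bounds survive numerical keys, or a built-in order on all constants, if the logic is limited to the operators and arithmetic of SQL. A second open question is the optimal trade-off when the approximation error is measured against the size of the database rather than the value of the bound.

## A Proof of Lemma 5.1

We use induction on decreasing $i$. For $i=n$, the repair is irrelevant. Let $i<n$ and $F:=F_{i+1}$.

We may assume that $X$ contains every variable that is not attacked by any of $F_{i+1},\dots,F_n$. Indeed, the extensions of the members of $\Theta$ to this larger set still satisfy $\mathcal K(\{F_1,\dots,F_i\})$, and a repair that is optimal for all extensions of $\theta$ is optimal for $\theta$. In particular, $\mathsf{Key}(F)\subseteq X$. We use the notation of the rule Choose, which does not depend on Lemma 5.1.

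**Claim.** *There are no $\theta,\theta'\in\Theta$ that agree on $\mathsf{Key}(F)$, and facts $A,A'\in\beta(\theta)$, such that*

$$m(\theta,A)\prec m(\theta,A')\quad\text{and}\quad m(\theta',A')\prec m(\theta',A).\tag{2}$$

The claim implies the lemma. For a non-empty block $\beta$, consider the sets of optimal facts of the valuations $\theta\in\Theta$ with $\beta(\theta)=\beta$. By the claim, these non-empty sets are pairwise comparable under inclusion. So they have a common member $A_\beta$.

The valuations $\theta_{A_{\beta(\theta)}}$, as far as they exist, satisfy $\mathcal K(\{F_1,\dots,F_{i+1}\})$. By induction, one repair is optimal for all of them. Change this repair so that it contains every $A_\beta$, which does not affect $B_{i+1}$. The resulting repair $\mathbf s$ satisfies $B_i(\mathbf s,\theta)=m(\theta,A_{\beta(\theta)})=m_i(\theta)$ whenever $\beta(\theta)\neq\emptyset$. If $\beta(\theta)=\emptyset$, every repair is optimal for $\theta$.

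To prove the claim, assume (2). Let $C:=\mathsf{cl}(\mathsf{Key}(F))$ and $W:=X\cap C$.

*Step 1: $\theta$ and $\theta'$ agree on $W$.*

Let $\mathrm{opt}=\min$. Since $F$ attacks no variable of $W$, Lemma 3.1(c) gives $W\subseteq F^+$. By (2), both $m(\theta,A')$ and $m(\theta',A)$ are non-empty. So for any fixed repair, $\theta_{A'}$ and $\theta'_A$ have extensions that map $F_{i+2},\dots,F_n$ into it. By the hypothesis on $\Theta$, these two extensions together satisfy $\mathcal K(p\setminus\{F\})$. They agree on $\mathsf{Key}(F)$, and hence on $F^+$.

Let $\mathrm{opt}=\max$. We use induction along the generation of $C$ from $\mathsf{Key}(F)$. Suppose that $x\in W\setminus\mathsf{Key}(F)$ is introduced by the atom $G$. By irredundancy, $G$ attacks $x$, so $G$ is one of $F_1,\dots,F_i$. Thus $\mathsf{Key}(G)\subseteq U_i\cap C\subseteq W$. The two valuations agree on $\mathsf{Key}(G)$ by induction, and on $x$ by the hypothesis on $\Theta$.

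*Step 2: the set $P$ of variables reachable from $\mathsf{vars}(F)\setminus W$ by a path that avoids $W$ is disjoint from $X$.*

Suppose that such a path ends in $x\in X$. Then $x\notin C$, whereas the path starts in $C$. Let $y$ be its last variable in $C$. Since $y\notin W$, we have $y\notin X$, so some $G\in\{F_{i+1},\dots,F_n\}$ attacks $y$.

If $\mathsf{Key}(G)\subseteq C$, then $G^+\subseteq C$, and the rest of the path shows that $G$ attacks $x$. Otherwise, $G$ attacks a variable of $\mathsf{Key}(F)$ by Lemma 3.1(b). In both cases, $G$ attacks a variable of $X$, which is impossible.

*Step 3: factorization.*

Let $p_1$ consist of $F$ and the atoms that meet $P$. All variables of $p_1$ lie in $P\cup W$, and by Step 2, $p_1$ contains none of $F_1,\dots,F_i$. The valuations counted in $B_i(\mathbf s,\theta)$ therefore correspond to a product $E_1\times E_2$, where:

- $E_1$ is a set of valuations over $P$. It depends only on the restriction of $\theta$ to $W$ and on the relations of $p_1$ in $\mathbf s$.
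- $E_2$ is a set of valuations over $\mathsf{vars}(p)\setminus(X\cup P)$. It depends only on $\theta$ and on the other relations of $\mathbf s$.

Since $p$ is self-join-free, these two parts of a repair can be chosen independently.

Define the *score* of $E_1$ as its multiset of $r$-values if $r\in P$, and as $|E_1|$ otherwise. In the first case, $B_i(\mathbf s,\theta)$ is the union of $|E_2|$ copies of the score. In the second case, it is the union of $|E_1|$ copies of a multiset determined by $\theta$ and $E_2$. Either way, it is non-decreasing in the score when $E_2$ is fixed.

It follows that $m(\theta,A)$ is a non-decreasing function of the optimal score among the repairs that contain $A$, and likewise for $\theta'$. By Step 1, these optimal scores are the same for $\theta$ and $\theta'$. So (2) requires the optimal score for $A$ to be both smaller and greater than that for $A'$, a contradiction. ∎

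## B Proof of the Tree Lemma (Lemma 6.2)

### B.1 Composition

An assignment $\alpha$ in $T$ induces an assignment $\alpha_C$ in every child $C$. We call $C$ *touched* if $\alpha_C$ is non-empty. Two pairs $(T,\alpha)$ and $(T',\alpha')$ are *matched under* a relation $E$ if the same pebbles lie on the two roots, and there is a bijection $\pi$ between the touched children such that $(C,\alpha_C)\mathrel{E}(\pi C,\alpha'_{\pi C})$ for every touched $C$.

Two trees are *$j$-balanced* if $j=0$ or they have equally many children in every $\approx_j$-class. They are *$j$-similar* if they are $j$-balanced and, in every $\equiv_j$-class, their numbers of children are equal or both at least $k$.

**Lemma B.1.**

- (a) *If $T$ and $T'$ are $j$-balanced, then pairs matched under $\approx_j$ are $\approx_j$-equivalent.*
- (b) *If $T$ and $T'$ are $j$-similar, then pairs matched under $\equiv_j$ are $\equiv_j$-equivalent. In particular, $T\equiv_jT'$.*

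*Proof.* Part (a) is clear for $j=0$.

We show that (a) for $j$ implies (b) for $j$. By (a), being matched under $\equiv_j$ is a subrelation of $\approx_j$. It is preserved by removing pebbles. A new pebble on the root is answered on the root, and a new pebble in a touched child is answered in the matched child.

Suppose that a new pebble is placed in an untouched child $C$. At most $k-1$ children are touched, and both trees have equally many touched children in the $\equiv_j$-class of $C$. By $j$-similarity, the other tree has an untouched child in this class, where we can answer. Maximality of $\equiv_j$ gives (b).

Next, we show that (b) for $j$ implies (a) for $j+1$. Trees that are $(j+1)$-balanced are $j$-similar. Since being matched is preserved by removing pebbles, it suffices to compare the extensions of $\alpha$ and $\alpha'$ themselves. By balance, $\pi$ extends to a bijection between all children such that $(C,\alpha_C)\approx_{j+1}(\pi C,\alpha'_{\pi C})$.

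An extension of $\alpha$ distributes the new pebbles among the root and the children, and extends each $\alpha_C$ accordingly. Transfer this distribution along $\pi$. Within each child, use a bijection between extensions that preserves $\equiv_j$-classes. We obtain a bijection between the extensions of $\alpha$ and those of $\alpha'$, in which corresponding extensions are matched under $\equiv_j$. Now apply (b). ∎

### B.2 Profiles

For an $\equiv_j$-class $\tau$, let $n_\tau(S)$ be the number of assignments $\alpha$ with $(S,\alpha)\in\tau$. The *$j$-profile* of $S$ is the family of all products $n_{\tau_1}(S)\cdots n_{\tau_s}(S)$, where $s\geq1$ and the classes $\tau_i$ use pairwise disjoint sets of pebbles. The $j$-profile of a multiset of trees is the sum of the $j$-profiles of its members. Trees that are $\approx_{j+1}$-equivalent have the same $j$-profile.

**Lemma B.2.** *If the multisets of children of $T$ and $T'$ have the same $j$-profile, then $T\approx_{j+1}T'$.*

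*Proof.* The classes without pebbles show that both trees have equally many children in every $\equiv_j$-class. So the trees are $j$-similar.

The *shape* of an assignment consists of the set of pebbles on the root and the classes $\tau_1,\dots,\tau_s$ of its parts in the touched children. By Lemma B.1(b), assignments of the same shape are $\equiv_j$-equivalent. The number of assignments of a given shape is

$$\sum_{C_1,\dots,C_s\text{ distinct}}\ \prod_{i=1}^s n_{\tau_i}(C_i).$$

By inclusion–exclusion over coincidences among the $C_i$, this is a fixed polynomial in the sums $\sum_C\prod_{i\in I}n_{\tau_i}(C)$, where $\emptyset\neq I\subseteq\{1,\dots,s\}$. These sums are entries of the profile. So every shape occurs equally often in both trees. ∎

**Lemma B.3.** *Fix finitely many trees $D_i$ and integers $a_i,b_i$. For $z$ in an interval of integers, let the children of $S(z)$ be $a_i+b_iz$ copies of $D_i$, for each $i$. Suppose that the trees $S(z)$ are pairwise $j$-similar. Then the $j$-profile of each $S(z)$ is an integer linear combination of the $j$-profiles of any $k+1$ consecutive members of the family.*

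*Proof.* The *pattern* of an assignment in $S(z)$ records the pebbles on the root and, for each touched child, its index $i$ and the induced assignment in $D_i$. By Lemma B.1(b), the pattern determines the $\equiv_j$-class, independently of $z$.

If a pattern touches $s_i$ copies of $D_i$, then it occurs

$$\prod_i\ \prod_{u=0}^{s_i-1}(a_i+b_iz-u)$$

times. Hence $n_\tau(S(z))$ is a polynomial in $z$ whose degree is at most the number of pebbles of $\tau$. Every entry $f(z)$ of the profile is therefore a polynomial of degree at most $k$, and satisfies

$$\sum_{u=0}^{k+1}(-1)^u\binom{k+1}{u}f(z+u)=0.$$

The first and last coefficients are $\pm1$, so this recurrence can be run in both directions over the integers. ∎

### B.3 The Construction

**Lemma B.4.** *For every $h\geq0$, there is a constant $c_h$, depending only on $h$ and $k$, such that for every $L\ge k$ there are choice trees $A_0,\dots,A_h$ of rank $h$ with*

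$$\mathsf{val}(A_h)\ge L^h,\qquad \mathsf{val}(A_j)\le c_hL^j,\qquad A_j\approx_{j+1}A_h\qquad(0\le j\le h).$$

*Proof.* For $h=0$, take the single node. Suppose that $A_0,\dots,A_h$ are given. We first introduce some sum trees of rank $h+1$.

*Lines.* For $j\le h$ and $n_0,\dots,n_j\ge k$, let $S(n_0,\dots,n_j)$ be the sum tree with $n_i$ copies of each $A_i$. If $j=0$, the *$j$-line* through this tree consists of all $S(z)$ with $z\ge k$. If $j\geq1$, it consists of the trees

$$S(n_0,\dots,n_{j-2},\ n_{j-1}+n_j-z,\ z),\qquad k\le z\le n_{j-1}+n_j-k.$$

We note two facts.

1. The trees on a $j$-line are pairwise $j$-similar, because each $A_i$ with $i\le j$ occurs at least $k$ times, and $A_{j-1}\approx_jA_j$ if $j\geq1$. So Lemma B.3 applies to lines.
2. Replacing a child $A_i$ with $A_{i'}$, where $i,i'\ge j$, preserves $j$-similarity, because $A_i\approx_{j+1}A_{i'}$. By Lemma B.1(a), it also preserves the $j$-profile.

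*Cheap trees.* Let $M:=(h+1)k+L$, so that $M\le(h+2)L$. For $j\le h$, let $\mathcal S_j$ contain the trees $S(n_0,\dots,n_j)$ with $n_j\le2k$ and at most $M$ children. Let $\mathcal S_{h+1}$ contain the trees $S(n_0,\dots,n_h)$ with at most $M$ children. Put $c_{h+1}:=(2k+h+2)c_h$. Then for all $j\le h+1$, every tree in $\mathcal S_j$ has value at most $c_{h+1}L^j$.

*Expensive trees.* Let $T_0:=S(k)$. For $1\le j\le h$, let $T_j:=S(k,\dots,k,L+k,k)$, with $j+1$ arguments. Then $T_j\in\mathcal S_j$. For $L\le z\le L+k$, take the member with parameter $z$ of the $j$-line through $T_j$, and replace its $z$ copies of $A_j$ with $A_h$. Call the result $H_j(z)$. It has at most $M$ children, so

$$L^{h+1}\le\mathsf{val}(H_j(z))\le c_{h+1}L^{h+1}.$$

By Facts 1 and 2, $T_j$ and $H_j(z)$ are $j$-similar.

We now define multisets $Z_0,\dots,Z_{h+1}$ of sum trees, and let $A'_j$ be the choice tree with children $Z_j$.

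*Case $\mathrm{opt}=\min$.* Let $j\le h$. By Facts 1 and 2, the $j$-profile of $T_j$ is an integer combination of those of $H_j(L),\dots,H_j(L+k)$. Separating the positive and negative coefficients gives multisets $P_j$ and $Q_j$ of these trees such that $P_j$ and $\{\!\{T_j\}\!\}\uplus Q_j$ have the same $j$-profile. In particular, $P_j\ne\emptyset$. Put

$$Z_{h+1}:=\biguplus_{i\le h}P_i,\qquad Z_j:=\{\!\{T_j\}\!\}\uplus Q_j\uplus\biguplus_{i\ne j}P_i.$$

Lemma B.2 gives $A'_j\approx_{j+1}A'_{h+1}$. Moreover, $\mathsf{val}(A'_j)\le\mathsf{val}(T_j)$, and every child of $A'_{h+1}$ is some $H_i(z)$. This gives the required bounds on the values.

*Case $\mathrm{opt}=\max$.* Initially, let $Z_{h+1}$ consist of the single tree $S(k,\dots,k,L)\in\mathcal S_{h+1}$, whose value is at least $L^{h+1}$. We define $Z_j$ for $j=h,\dots,0$. At the start of step $j$, all members of $Z_{j+1}$ will lie in $\mathcal S_{j+1}$.

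The $j$-profile of a tree in $\mathcal S_{j+1}$ is an integer combination of $j$-profiles of trees in $\mathcal S_j$. To see this, first replace $A_{j+1}$ with $A_j$ if $j<h$, using Fact 2. If the result has more than $2k$ copies of $A_j$, apply Lemma B.3 to the members $z=k,\dots,2k$ of its $j$-line.

So there are multisets $P\neq\emptyset$ and $Q$ over $\mathcal S_j$ such that $P$ and $Z_{j+1}\uplus Q$ have the same $j$-profile. Put $Z_j:=P$, and add $Q$ to each of $Z_{j+1},\dots,Z_{h+1}$. This preserves the equalities of profiles obtained in earlier steps.

In the end, $Z_j$ and $Z_{j+1}$ have the same $j$-profile for every $j\le h$. By Lemma B.2, $A'_j\approx_{j+1}A'_{j+1}$, and hence $A'_j\approx_{j+1}A'_{h+1}$. All members of $Z_j$ lie in $\mathcal S_0\cup\dots\cup\mathcal S_j$, and $Z_{h+1}$ still contains its initial tree. This gives the required bounds on the values. ∎

*Proof of Lemma 6.2.* Apply Lemma B.4 with $h=d-1$, and form the sum trees $T_j$ and $H_j(L)$ of rank $d$ as in its proof. They are $j$-similar, and their values are at most $c_dL^j$ and at least $L^d$, respectively. Add to both trees one child that is a path of the appropriate length. This preserves $j$-similarity and increases both values by $1$. Lemma B.1(b) concludes the proof. ∎

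## C Proof of the Encoding Lemma (Lemma 6.3)

**The sets $V_e$.** Every $V_e$ is non-empty and connected, and

$$V_1\supseteq V_2\supseteq\dots\supseteq V_{2d-1}.$$

Indeed, $F_i$ attacks no variable of $C_{i-1}$ by Lemma 4.2(a), which gives $V_{2i}\subseteq V_{2i-1}$. Since $F_i^+\subseteq C_i$, the atom $F_i$ attacks the variables of $F_{i+1}$ outside $C_i$, and all variables connected to them outside $C_i$. This gives $V_{2i+1}\subseteq V_{2i}$.

Say that an atom *enters* a set of variables if the atom meets this set but its key does not. The complement of a set is closed if and only if no atom enters the set. This can be tested in $p$ or in $q$, since they have the same closure operator.

- No atom enters $V_{2i-1}$. An atom that meets this set has a key variable outside the closed set $C_{i-1}$, and this variable lies in the same component.
- The atom $F_i$ enters $V_{2i}$. By Lemma 3.1(a), no other atom of $p$ does.

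**Removing numerical variables.** Let $V_e^\circ$ be the set of non-numerical variables in $V_e$. Some atom of $q$ meets $V_{2d-1}$, and hence so does its key. By plainness, $V_{2d-1}^\circ\ne\emptyset$.

The neighbors of a numerical variable are pairwise adjacent, since it occurs in only one atom of $q$. So a shortest path within $V_e$ has no numerical inner vertex, and $V_e^\circ$ is connected.

Finally, suppose that $G\in q$ meets $V_e$ in a numerical variable. On a path within $V_e$ from this variable to $V_{2d-1}^\circ$, the first non-numerical variable belongs to $G$. As keys contain no numerical variables, an atom of $q$ therefore enters $V_e^\circ$ if and only if it enters $V_e$.

**Embeddings.** The valuations $\theta_a$ are pairwise distinct embeddings of $q$ in $\mathbf{db}(T,t)$, and $\theta_a(r)=t$. Conversely, let $\mu$ be an embedding. Since $q$ is self-join-free, $\mu$ agrees on each atom with some $\theta_a$. In particular, it maps numerical variables to $t$, and every other variable $x$ into layer $\lambda(x)$.

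Pick $z\in V_{2d-1}^\circ$, and let $a:=\mu(z)$. Adjacent variables of $V_e^\circ$ are mapped into the subtree of the same node in layer $e$. By connectedness, this holds for all of $V_e^\circ$, which contains $z$. Hence $\mu=\theta_a$.

**The glb.** Here $p=q$. For $G\in q$, let $e$ and $e'$ be the greatest values of $\lambda$ on the key of $G$ and on all non-numerical variables of $G$, respectively, with $\max\emptyset:=0$. The blocks of $G$ correspond to the nodes in layer $e$. The facts in a block correspond to the nodes in layer $e'$ of that node's subtree.

The atom $G$ enters $V_u^\circ$ exactly when $e<u\le e'$. Hence $e=e'$, except that $(e,e')=(2i-1,2i)$ if $G=F_i$ with $i<d$. A repair thus selects one child at every inner choice node, and it retains $\theta_a$ exactly when the path to $a$ follows these selections. By induction on the tree, the least number of retained leaves is $\mathsf{val}(T)\ge1$. By monotonicity, the glb is $\mathcal F(\mathsf{val}(T)\#t)$.

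**The lub.** Let the lowest common ancestor of two distinct leaves $a,a'$ lie in layer $e-1$. Then $\theta_a$ and $\theta_{a'}$ differ exactly on $V_e^\circ$. Together they satisfy $\mathcal K(q)$ if and only if no atom of $q$ enters $V_e^\circ$, that is, if and only if $e$ is odd.

A set of leaves is therefore retained together in some repair if and only if the lowest common ancestor of any two of them is a sum node. By induction on the tree, the greatest size of such a set is $\mathsf{val}(T)$.

Let $a_0$ be the leaf of the child that is a path. Its lowest common ancestor with any other leaf is the root, so the facts of $\theta_{a_0}(q)$ form singleton blocks. Hence the lub is not $\bot$, and it equals $\mathcal F(\mathsf{val}(T)\#t)$. ∎

## D Proof of Lemma 6.4

We first eliminate saturating aggregations, at the price of infinite conjunctions and disjunctions. If $\mathcal G$ saturates at $N$, then $\mathsf{Aggr}_{\mathcal G}\,\vec y\,[s,\psi]$ is determined by the truth values of the statements

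$$\text{“at least $i$ tuples $\vec y$ satisfy $\psi\wedge s=c$”}\qquad(1\le i\le N,\ c\in\mathbb Q_{\ge0}).$$

All these statements can be written with the same $N$ fresh copies of $\vec y$. Working from the inside out, we obtain an equivalent infinitary formula with finitely many variables, in which at most $j$ aggregations are nested. We use its variables as pebbles, and let $k$ be their number.

Let $D$ consist of $\mathbb Q_{\ge0}$ and the constants of $q$ and $\varphi$. Every variable takes either a value in $D$ or a node that occurs in the instance. Whether a node occurs depends only on its layer, which $\approx_0$ preserves.

Call two valuations, for $\mathbf{db}(T,t)$ and $\mathbf{db}(T',t)$, *$i$-related* if they send the same variables into $D$, agree on these variables, and induce $\equiv_i$-equivalent assignments on the others. We show by structural induction that $i$-related valuations agree on every subformula with at most $i$ nested aggregations.

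- *Atomic formulas.* A relational atom holds if and only if its arguments are the prescribed elements of $D$ and nodes in the prescribed layers that lie on a common branch. This is preserved by $\approx_0$. Equalities and numerical predicates are preserved as well.
- *Boolean combinations.* These are immediate, also when infinite.
- *Quantifiers.* Remove the quantified variable from both valuations. A witness in $D$ is answered by itself. A node is answered as provided by the definition of $\equiv_i$.
- *Aggregations.* Consider $v=\mathsf{Aggr}_{\mathcal G}\,\vec y\,[s,\psi]$, so that $i\geq1$, and remove $\vec y$ from both valuations. Fix which variables of $\vec y$ take values in $D$, and fix these values. Since ${\equiv_i}\subseteq{\approx_i}$, there is a bijection between the placements of the remaining variables that preserves $\equiv_{i-1}$-classes. By induction, it preserves the truth of $\psi$. It also preserves the value of $s$, which lies in $D$. So $\mathcal G$ is applied to the same multiset on both sides.

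If $T\equiv_jT'$, then for every number $c$, the valuation $v\mapsto c$ is $j$-related to itself. The lemma follows. ∎
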